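# MAINTAINING A FEEDBACK ARC SET WITH PROVABLE GAIN UNDER ARC INSERTIONS & DELETIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $G=(V,A)$ be a digraph with $n$ vertices, $m$ arcs, and no loops or 2-cycles. The leftward arcs of a vertex sequence $s$ form a *feedback arc set* (*FAS*). Let $r(s)$ be their number, and let $r^*$ be the minimum of $r(s)$. We call $\gamma(s)=m/2-r(s)$ the *gain* of $s$, and write $\gamma^*=m/2-r^*$. The best ratio known for approximating $\gamma^*$ in polynomial time is $O(\log n)$, obtained by solving a semidefinite program for a fixed digraph. We show that the same ratio can be maintained while arcs are inserted and deleted, in amortized time $O(n^\varepsilon)$ per update, for every fixed $\varepsilon>0$. The algorithm is randomized, uses unit-cost real arithmetic, and assumes a polynomially long sequence of updates fixed in advance. It stores $s$ implicitly and compares two vertices in time $O(\log n)$. Under the same assumptions it maintains, to within a constant factor, the cut norm of a matrix with polynomially bounded integer entries. For a fixed digraph we also obtain expected gain $\Omega(\gamma^*/\log^3 n)$ in expected linear time.

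## 1 INTRODUCTION

Early performance bounds for the FAS problem depend only on the size and degrees of $G$. Spencer [S71] showed that every tournament has gain $\Omega(n^{3/2})$. Berger and Shor [BS90] obtained gain $\Omega(m/\sqrt\Delta)$ for maximum degree $\Delta$, and Zhou [Z26] has found the best constant in this bound. Eades, Lin and Smyth [ELS93] obtained gain $n/6$ for connected digraphs in linear time. They named on-line processing as a reason for wanting fast algorithms, and they ended by asking for performance bounds expressed in terms of $r^*$.

Charikar, Makarychev and Makarychev [CMM07] gave such a bound:
$$\gamma(s)\in\Omega(\gamma^*/\log n).$$
Under the Unique Games Conjecture, no constant ratio is attainable in polynomial time [GMR08]. The algorithm of [CMM07] approximates a cut norm by the semidefinite program of Alon and Naor [AN06]. The fast solver of Lee and Padmanabhan [LP19] for such programs has additive error proportional to $m$, whereas $\gamma^*$ may be as small as $m/\sqrt n$.

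In this paper we meet both demands of [ELS93] at once. For every fixed $\varepsilon>0$ we maintain, under arc insertions and deletions, a sequence $s$ that with high probability always satisfies
$$r(s)\le \frac m2-c_\varepsilon\max\Big\{\frac{m/2-r^*}{\log n},\ \sum_{v}\sqrt{\deg v}\Big\},\qquad c_\varepsilon>0. \tag{1.1}$$
The amortized update time is $O(n^\varepsilon)$, under the assumptions stated in the Abstract. Thus, up to a constant factor, the bounds of [CMM07] and [BS90] can both be kept on-line. We know of no earlier algorithm that maintains either $\gamma^*$ or the cut norm of a signed matrix to within a polylogarithmic factor in such time.

Periodic recomputation does not achieve this. A solution for a tournament may be spoiled by $O(n^{3/2})$ reversals, and it costs $n^2$ to read the tournament again. Nor is it enough to treat recent updates as a separate small instance, since the old and new instances can cancel each other.

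Our method turns cancellation into progress. We write the matrix of $G$ as a sum of parts of different sizes. For each part we keep random solutions whose mean approximates the gradient of a smoothed norm. If updates spoil these solutions, then the updates supply a direction of descent for that norm. We move a small multiple of this direction from the smaller parts into the larger one. For fixed $\varepsilon$, this can happen only polylogarithmically often before the part is next rebuilt.

Several ingredients are borrowed:

* Parts of geometrically increasing size go back to Bentley and Saxe [BS80].
* Adil and Saranurak [AS25] keep a random vector until it fails, and bound the failures by a potential. They maintain a top eigenvector of a positive semidefinite matrix that only decreases; we have no such monotonicity.
* Our rescaling is a Schatten-norm analogue of an iteration of Lindsey [L23].
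* Our rounding comes from Grothendieck's proof of his inequality; see [LP68].

Section 2 develops a subroutine for a fixed matrix. Section 3 presents the on-line algorithm, and derives the linear-time algorithm from it. Section 4 discusses limitations and open problems.

## 2 A STATIC SUBROUTINE

Let $V=\{1,\dots,n\}$. Real arithmetic, roots and random samples have unit cost. *With high probability* means with probability at least $1-n^{-c}$, for any prescribed constant $c$.

For a complex matrix $R$, let $\|R\|$ be its operator norm and $\|R\|_p$ its Schatten norm. Put
$$R(P,Q)=\sum_{u\in P,\,v\in Q}R_{uv},\qquad \|R\|_\square=\max_{x,y\in[-1,1]^n}|x^TRy|.$$
For real $R$, the latter is within a factor 4 of the cut norm $\max_{P,Q}|R(P,Q)|$.

Let $a_{uv}$ be $1$ if $uv\in A$, be $-1$ if $vu\in A$, and be $0$ otherwise. Then $2\gamma(s)$ is the sum of $a_{uv}$ over all pairs in which $u$ precedes $v$. Let $U$ be the upper triangular part of $a$. The *matrix of $G$* is the Hermitian matrix
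$$H=(1+i)U+(1-i)U^T. \tag{2.1}$$
Its imaginary part is $a$.

A *summary* of a Hermitian matrix $H$ is a partition of $V$ into nine classes, possibly empty, together with a table $t$ such that
$$|t(P,Q)-H(P,Q)|\le\tau/2000$$
for all classes $P,Q$, where $\tau=\max|t(P,Q)|$. We call $\tau$ its *value*.

**Lemma 2.1** Let $H$ be the matrix of $G$.

(a) $2\gamma^*\le\lceil\log_2n\rceil\,\|H\|_\square$ and $\sum_v\sqrt{\deg v}\le2\|H\|_\square$.

(b) From a summary of value $\tau$ one can select, in constant time, a sequence of gain at least $\tau/12$. It consists of at most three blocks, each a union of classes listed in increasing or decreasing order of vertex number.

**Proof** (a) The first bound is essentially from [CMM07]. Halve an optimal sequence recursively, in $\lceil\log_2n\rceil$ rounds. Each pair of vertices is separated exactly once. A round that splits disjoint intervals into $P_j,Q_j$ contributes $\sum_j a(P_j,Q_j)$ to $2\gamma^*$. This is the expectation of $x^Tay$ for $x=\sum\sigma_j1_{P_j}$ and $y=\sum\sigma_j1_{Q_j}$, with independent random signs $\sigma_j$. So it is at most $\|H\|_\square$.

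For the second bound, take a random sign vector $x$ and let $y$ be the sign vector of $a^Tx$. Khintchine's inequality gives $\mathbb E\,x^Tay\ge\frac12\sum_v\sqrt{\deg v}$.

(b) A sequence with blocks $S_j$ and directions $\sigma_j=\pm1$ has
$$2\gamma=\sum_{j<h}\operatorname{Im}H(S_j,S_h)+\tfrac12\sum_j\sigma_jH(S_j,S_j).$$
Let $g$ be the maximum of this expression over the constantly many sequences allowed.

Choose the directions so that the last sum has nonnegative terms, and average over putting the remaining vertices first or last. This shows that $g\ge|\operatorname{Im}H(P,Q)|$ for distinct classes, and that $g\ge|H(S,S)|/2$ for every union $S$ of classes. For distinct classes we also have
$$2\operatorname{Re}H(P,Q)=H(P\cup Q,P\cup Q)-H(P,P)-H(Q,Q).$$
Hence $|H(P,Q)|\le4g$ for all classes $P,Q$.

The table estimates each value of $2\gamma$ to within $81\tau/2000$. The sequence with the largest estimate therefore has
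$$2\gamma\ge\tfrac14(\tau-\tau/2000)-162\tau/2000\ge\tau/6. \qquad\square$$

It thus suffices to maintain a summary of value $\Omega(\|H\|_\square)$.

Fix $w\ge8$, put $\delta=(100w)^{-2}$, and let $p$ be the least even integer that is at least $4\delta^{-1}\ln n$. Then $n^{2/p}\le1+\delta$.

A *weighting* of a nonzero Hermitian matrix $R$ is a probability vector $d$ that is positive on every nonzero row. Restricting all matrices to the support of $d$, define
$$D=\operatorname{diag}d,\quad B=D^{-1/2}RD^{-1/2},\quad\lambda=\lambda(R,d)=\|B\|_p,\quad C=B/\lambda,\quad\mu_v=(C^p)_{vv}.$$
Then $\mu$ is a probability vector, positive exactly on the nonzero rows of $R$. Writing $\|f\|_d^2=\sum d_v|f_v|^2$, we have
$$|f^TRg|\le\lambda\|f\|_d\|g\|_d,\qquad\text{and so}\quad\|R\|_\square\le\lambda. \tag{2.2}$$

The number $(B^p)_{vv}$ is the squared length of row $v$ of $B^{p/2}$. By applying $B^{p/2}$ to $O(\delta^{-2}\log n)$ Gaussian vectors, we estimate all these numbers to within a factor $e^{\delta/2}$, with high probability. This yields a probability vector $\hat\mu$ and a number $\rho$ with
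$$e^{-\delta}\mu\le\hat\mu\le e^\delta\mu,\qquad\lambda\le\rho\le1.01\lambda.$$
We call such estimates *accurate*.

> **procedure** BALANCE ($R$; **var** $d,\rho$);
> **loop**
> &emsp;{compute fresh estimates $\hat\mu,\rho$;
> &emsp;**if** $\sum_v(\sqrt{d_v}-\sqrt{\hat\mu_v})^2<2\delta$ **then return**;
> &emsp;$d_v\leftarrow d_v^{1-1/p}\hat\mu_v^{1/p}$ for all $v$; normalize $d$}.

Call $d$ *balanced* if $\sum_v(\sqrt{d_v}-\sqrt{\mu_v})^2\le4\delta$.

**Lemma 2.2** If the estimates are accurate, then each round of BALANCE except the last multiplies $\lambda$ by at most $e^{-\delta/p}$, and the weighting returned is balanced.

**Proof** We use the Lieb–Thirring inequality [A90]: for positive semidefinite $S$ and $X$,
$$\operatorname{tr}(S^{1/2}XS^{1/2})^p\le\operatorname{tr}S^pX^p.$$
On the nonzero rows of $R$, put $S=\operatorname{diag}(d/\hat\mu)^{1/p}$. Put $\sigma=\sum d_v^{1-1/p}\hat\mu_v^{1/p}$. The new $B$ is $\sigma S^{1/2}BS^{1/2}$.

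Write $B=|B|^{1/2}\operatorname{sgn}(B)|B|^{1/2}$. Hölder's inequality, followed by the inequality above, gives
$$\|S^{1/2}BS^{1/2}\|_p^p\le\|S^{1/2}|B|S^{1/2}\|_p^p\le\lambda^p\sum_vd_v\mu_v/\hat\mu_v\le e^\delta\lambda^p.$$
In a round that does not return, Jensen's inequality gives
$$\sigma\le\Big(\sum_v\sqrt{d_v\hat\mu_v}\Big)^{2/p}\le(1-\delta)^{2/p}\le e^{-2\delta/p}.$$
This proves the first claim. On return, the Euclidean distance from $\sqrt d$ to $\sqrt\mu$ is at most $\sqrt{2\delta}+\delta\le2\sqrt\delta$. $\square$

The next lemma gives random solutions whose mean imitates $C^{p-1}$, the gradient of the Schatten norm. Put $\kappa=\sinh(\pi/2)<2.31$.

**Lemma 2.3** Let $d$ be a balanced weighting of $R$. There is a distribution of pairs $(x,z)$, with $x_v\in\{\pm1\}$ and $z_v\in\{\pm1\pm i\}$ on the nonzero rows of $R$ and $x_v=z_v=0$ elsewhere, having the following property. If $F$ is Hermitian and vanishes outside the support of $d$, and $W=\lambda^{-1}D^{-1/2}FD^{-1/2}$, then
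$$\big|\kappa\lambda^{-1}\,\mathbb E\,z^TFx-\operatorname{tr}(C^{p-1}W)\big|\le5\sqrt\delta\,\|W\|. \tag{2.3}$$
With high probability, a pair can be drawn using $O(p\log n)$ multiplications of $B$ by a vector. Moreover $\lambda\le5\|R\|_\square$.

**Proof** Put $Y=C^{p/2}$ and $Y'=C^{p/2-1}$. Choose an odd positive integer $q$ with probability $(\pi/2)^q/(\kappa\,q!)$, and independent standard complex Gaussian vectors $g_1,\dots,g_q$. With $\operatorname{sgn}0=0$, set
$$x_v=\prod_j\operatorname{sgn}\operatorname{Re}(Yg_j)_v,$$
$$z_v=(-1)^{(q-1)/2}\Big(\prod_j\operatorname{sgn}\operatorname{Re}(Y'g_j)_v+i\prod_j\operatorname{sgn}\operatorname{Re}(iY'g_j)_v\Big).$$
The signs are unchanged if $B$ is used in place of $C$, and $q\in O(\log n)$ with high probability.

Let $\bar Y,\bar Y'$ be obtained from $Y,Y'$ by scaling each nonzero row to length 1, and let $X=\bar Y(\bar Y')^*$. Two centered jointly Gaussian variables of correlation $\beta$ have expected sign product $\frac2\pi\arcsin\beta$. The correlations that arise here are $\operatorname{Re}X_{uv}$ and $\operatorname{Im}X_{uv}$. Summing the sine series gives $\kappa\,\mathbb E\,x_uz_v=X_{uv}$. Therefore
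$$\kappa\lambda^{-1}\,\mathbb E\,z^TFx=\operatorname{tr}\big(W\,(D^{1/2}\bar Y)(D^{1/2}\bar Y')^*\big).$$

The squared row lengths of $Y$ are the $\mu_v$, so $\|D^{1/2}\bar Y-Y\|_2\le2\sqrt\delta$. Those of $Y'$ are $\nu_v=(C^{p-2})_{vv}$. Here $\nu_v\ge\mu_v$ because $\|C\|\le1$, and $\sum\nu_v\le n^{2/p}\le1+\delta$ by Hölder's inequality. Hence
$$\sum_v(\sqrt{\nu_v}-\sqrt{\mu_v})^2\le\sum_v(\nu_v-\mu_v)\le\delta,$$
and so $\|D^{1/2}\bar Y'-Y'\|_2\le3\sqrt\delta$.

Since $\|Y\|_2=1$, $\|D^{1/2}\bar Y'\|_2\le1$ and $Y(Y')^*=C^{p-1}$, inequality (2.3) follows. Taking $F=R$ gives $0.95\lambda\le\kappa|\mathbb E\,z^TRx|\le2\kappa\|R\|_\square$, which proves the last claim. $\square$

A pair $(x,z)$ partitions $V$ into nine classes according to the value of $(x_v,z_v)$. The class where both vanish is the *null class*.

We now show that a perturbation which spoils these solutions is a direction of descent. Put $\eta=1/(4pw^2)$.

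**Lemma 2.4** In Lemma 2.3, suppose that $\|W\|\le w/2$ and that $|\mathbb E\,z^T(R+F)x|\le0.101\lambda$. Then
$$\lambda(R+\eta F,d)\le\lambda\,e^{-1/(16pw^2)},\qquad\|R+\eta F\|_\square\ge\lambda/10.$$

**Proof** Apply (2.3) to $R+F$. Since $\|C+W\|\le w$ and $\operatorname{tr}C^p=1$,
$$1+\operatorname{tr}(C^{p-1}W)\le0.101\kappa+\tfrac1{20}<\tfrac12.$$
Also $\|W\|_p\le n^{1/p}\|W\|\le w$. Expand $(C+\eta W)^p$, and bound each term containing at least two factors $W$ by Hölder's inequality. With $y=p\eta w=1/(4w)$, we obtain
$$\operatorname{tr}(C+\eta W)^p\le1-p\eta/2+(e^y-1-y)\le1-\frac1{8w^2}+\frac1{16w^2}.$$
This is the first claim. For the second, $\|F\|_\square\le\lambda\|W\|$, so $\|R+\eta F\|_\square\ge\lambda/5-\eta w\lambda\ge\lambda/10$. $\square$

## 3 AN ON-LINE FAS ALGORITHM

We describe the algorithm, called Algorithm LV, for an arbitrary Hermitian matrix $H$ whose entries are Gaussian integers. An update changes one entry and its mirror image. Given an integer $L\ge0$, set
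$$\theta=10^{-7},\quad K=2\theta^{-L},\quad M=8K^2/\theta^2,\quad w=4KM^L,\quad b=\lceil n^{2/(L+1)}\rceil.$$
This value of $w$ determines $\delta$, $p$ and $\eta$.

The algorithm keeps a decomposition $H=H_0+\dots+H_L$ into *levels*. Higher levels are larger and change less often. A nonzero level $j$ has

* a balanced weighting $d_j$;
* an estimate $\rho_j$ of $\lambda_j=\lambda(H_j,d_j)$;
* a *batch* of $k$ independent partitions drawn as in Lemma 2.3, where $k$ is a sufficiently large multiple of $K^2\log n$.

A zero level has $d_j=0$, $\lambda_j=\rho_j=0$, and no batch.

The *leader* is the level $\ell$ maximizing $\theta^{-\ell}\rho_\ell$, with ties going to the highest. Since $\rho_j\le\theta^{j-\ell}\rho_\ell$ for every $j$,
$$\sum_{j>\ell}\rho_j\le2\theta\rho_\ell,\qquad\sum_j\rho_j\le K\rho_\ell. \tag{3.1}$$

Lower levels may put great weight on vertices that matter little to level $\ell$. Lemma 2.4 does not cover such perturbations, so we set those vertices aside. For $j\le\ell$, let
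$$Z_{\ell j}=\{v:\ d_h(v)>M^{L-h}d_\ell(v)\text{ for some }h\text{ with }j\le h\le\ell\}.$$
In particular $Z_{\ell\ell}$ is empty.

Given a partition in the batch of level $\ell$, move the vertices of $Z_{\ell j}$ to the null class, and let $P^j$ denote what then becomes of the class $P$. The *table* of the partition is
$$t(P,Q)=\sum_{j\le\ell}H_j(P^j,Q^j). \tag{3.2}$$
Level $\ell$ *passes* if some partition in its batch has $|t(P,Q)|\ge\rho_\ell/1000$ for some non-null classes $P,Q$, possibly equal. Otherwise it *fails*.

Finally, delete from each $H_j$ with $j<\ell$ the rows and columns in $Z_{\ell j}$, replacing them by zeros, and let $F_\ell$ be the sum of the resulting matrices. For non-null classes,
$$t(P,Q)=(H_\ell+F_\ell)(P,Q). \tag{3.3}$$

> **procedure** RESET ($j$, $R$);
> $H_j\leftarrow R$; $H_0,\dots,H_{j-1}\leftarrow0$;
> **if** $R\ne0$ **then**
> &emsp;{$d_j\leftarrow$ the uniform weighting on the nonzero rows of $R$;
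> &emsp;BALANCE($H_j,d_j,\rho_j$); draw a new batch for level $j$}.
>
> **procedure** LV (the $N$th update, which adds $E$ to $H$);
> $j\leftarrow$ the largest integer $j\le L$ such that $b^j$ divides $N$;
> RESET($j$, $H_0+\dots+H_j+E$);
> **while** $H\ne0$ and the leader $\ell$ fails **do**
> &emsp;{$F\leftarrow F_\ell$; $R\leftarrow H_0+\dots+H_{\ell-1}-\eta F$;
> &emsp;$H_\ell\leftarrow H_\ell+\eta F$; BALANCE($H_\ell,d_\ell,\rho_\ell$);
> &emsp;draw a new batch for level $\ell$;
> &emsp;RESET($\ell-1$, $R$)}.

Initially we call RESET($L,H$) and run the **while** loop. One execution of its body is a *step* at level $\ell$. If a step is called for at level 0, the algorithm aborts; we shall see that this is improbable.

When the loop ends, the output is a passing partition of the leader, with $Z_{\ell0}$ moved to the null class, together with its table. If $H=0$, the output is the trivial partition with a zero table.

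We begin with the quality of the output.

**Theorem 3.1** If all estimates are accurate, then every output of Algorithm LV is a summary of $H$ of value at least $\|H\|_\square/(1000K)$.

**Proof** Assume $H\ne0$. By (2.2) and (3.1), $\|H\|_\square\le K\rho_\ell$. Since the leader passes, $\tau\ge\rho_\ell/1000$. It remains to compare $t(P,Q)$ with $H(P^0,Q^0)$.

Let $j\le\ell$, and let $S=Z_{\ell0}\setminus Z_{\ell j}$. For each $v\in S$ there is an $h<j$ such that
$$d_j(v)\le M^{L-j}d_\ell(v)<M^{h-j}d_h(v).$$
Hence $d_j(S)\le\sum_{h<j}M^{h-j}\le2/M$.

The sets $P^0$ and $P^j$ differ only within $S$, and this holds for the null class too. So (2.2) gives
$$|H_j(P^0,Q^0)-H_j(P^j,Q^j)|\le2\rho_j\sqrt{2/M}=\theta\rho_j/K.$$
By (3.1), these errors total at most $\theta\rho_\ell$. The levels above $\ell$ contribute at most $2\theta\rho_\ell$ to $|H(P^0,Q^0)|$. The whole error is therefore at most $3\theta\rho_\ell\le\tau/2000$. $\square$

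We turn to the running time. Put $\Lambda=2^{(L+1)^2}\log n$. Each of $K,w,1/\delta,p,k$ is $\Lambda^{O(1)}$.

**Theorem 3.2** Fix $\alpha>0$, and let $L$ be a constant or at most $\log\log n$. Suppose that $H$ initially has $m_0$ nonzero entries, that its entries always have modulus at most $n^\alpha$, and that it undergoes $T\le n^\alpha$ updates fixed in advance. Then, with high probability, all estimates are accurate, Algorithm LV does not abort, and its total time is at most
$$(1+m_0+bT)\,\Lambda^{O(L+1)}.$$
The output class of a vertex can be found in time $O((L+1)\log n)$.

**Proof** We first show that the batches are reliable, then count the steps, and finally count the work.

*Reliability of a batch.* Consider a batch just drawn for level $\ell$. It influences the later values of the $H_j$, $d_j$ and $\rho_j$ only through whether it passes or fails when level $\ell$ is the leader.

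Define a *shadow run* that continues from this moment with the same updates and the same further random choices, but in which this batch is always deemed to pass. The updates are fixed in advance, so the shadow run is independent of the batch. The true run agrees with it up to and including the batch's last test. The shadow run tests the batch at most $T+1$ times, because a pass ends the processing of an update.

Consider a test in the shadow run at which $\sum_j\lambda_j\le K\rho_\ell$. By (2.2), the variable $z^T(H_\ell+F_\ell)x$ has modulus at most $\sqrt2K\rho_\ell$. Condition on the shadow run and apply Hoeffding's inequality. With high probability, at every such test, the average of this variable over the batch is within $0.009\rho_\ell$ of its expectation. If so, call the batch *reliable*.

For now, assume that all estimates are accurate, all batches are reliable, and all draws meet the time bound of Lemma 2.3.

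*Every step makes progress.* Suppose that the leader $\ell$ fails. By (3.3), every pair in its batch satisfies
$$|z^T(H_\ell+F_\ell)x|\le64\sqrt2\,\rho_\ell/1000<0.091\rho_\ell.$$
By reliability, the expectation has modulus at most $\rho_\ell/10\le0.101\lambda_\ell$.

Outside $Z_{\ell j}$ we have $d_j\le M^Ld_\ell$. So $F_\ell$ vanishes outside the support of $d_\ell$, and (2.2) and (3.1) give
$$|f^TF_\ell\,g|\le M^LK\rho_\ell\,\|f\|_{d_\ell}\|g\|_{d_\ell}.$$
Thus $\|W\|\le1.01KM^L\le w/2$, and Lemma 2.4 applies. Since BALANCE never increases $\lambda$, the step multiplies $\lambda_\ell$ by at most $e^{-1/(16pw^2)}$.

Level 0 cannot fail: there $F_0=0$, and Lemma 2.4 would give $\lambda_0<\lambda_0$.

*The number of steps.* An *epoch* of level $\ell$ begins with a call RESET($\ell,\cdot$), and ends at the next such call or when a higher reset clears the level. During an epoch $\lambda_\ell$ never increases.

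At the start of an epoch, $H_\ell=H-\sum_{j>\ell}H_j$. So Lemma 2.3 gives
$$\lambda_\ell\le5\Big(n^{\alpha+2}+\sum_{j>\ell}\lambda_j\Big).$$
By downward induction on $\ell$, we always have $\lambda_\ell\le5\cdot6^{L-\ell}n^{\alpha+2}$.

On the other hand, a step at level $\ell$ requires $H\ne0$. Then $1\le\|H\|_\square\le K\rho_\ell$, so $\lambda_\ell\ge1/(2K)$. An epoch therefore contains at most $J$ steps at its level, where
$$J\in O\big(pw^2(L+\log n)\big)\subseteq\Lambda^{O(1)}.$$

Let $e_\ell$ be the number of epochs of level $\ell$. Then $e_L\le1+T/b^L$, and $e_\ell\le T/b^\ell+Je_{\ell+1}$ for $\ell<L$. Hence
$$e_\ell\le J^L\big(1+(L+1)T/b^\ell\big). \tag{3.4}$$

*The work.* For $\ell<L$, the matrix $H_\ell$ is supported on positions changed since the last update whose number was a multiple of $b^{\ell+1}$. Indeed, that update cleared level $\ell$, and every later reset or step puts into it only positions from the same period. Also $n^2\le b^{L+1}$. So every level $\ell$ has at most
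$$n_\ell=\min\{2b^{\ell+1},\ m_0+2T\}$$
nonzero entries. We store only the nonzero entries and the supports of the weightings, in search trees.

In RESET, the uniform weighting has $\lambda\le n^2\max|R_{uv}|\le n^2\|R\|_\square$. After the change made by a step, $\lambda\le10\|H_\ell\|_\square$ by Lemma 2.4. Since $\lambda$ cannot fall below $\|\cdot\|_\square$, Lemma 2.2 shows that each call of BALANCE has $O(p\delta^{-1}\log n)$ rounds.

Whenever level $j$ changes, we compute and store its terms in (3.2) for the batches of all levels $\ell\ge j$. These terms stay valid until level $j$ changes again, since a change at any higher level also resets or clears level $j$.

A reset or a step at level $\ell$ thus costs $(1+n_\ell)\Lambda^{O(1)}$. Finding and testing the leader costs $\Lambda^{O(1)}$. By (3.4), the total is
$$\sum_\ell e_\ell(J+1)(1+n_\ell)\Lambda^{O(1)}\le(1+m_0+bT)\,\Lambda^{O(L+1)}.$$
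A class query needs one lookup in the partition and one in each weighting.

Finally, $\Lambda^{O(L+1)}=n^{o(1)}$. So, as long as our assumptions hold, the run uses only polynomially many estimates and batches. Each is good with high probability, given the past. A union bound over that many of them completes the proof. $\square$

Our main result follows.

**Theorem 3.3** Fix $\varepsilon,\alpha>0$. There is a constant $c_\varepsilon\ge2^{-O(1+1/\varepsilon)}$ for which the following hold with high probability, over any $T\le n^\alpha$ updates fixed in advance.

(a) Let $G$ be a digraph without loops or 2-cycles, initially with $m_0$ arcs, undergoing arc insertions and deletions. One can maintain a sequence $s$ that satisfies (1.1) after every update. Whether $u$ precedes $v$ can be decided in time $O(\log n)$.

(b) Let $U$ be an $n\times n$ matrix with integer entries of modulus at most $n^\alpha$, initially with $m_0$ nonzero entries, undergoing changes of single entries. One can maintain sets $P,Q$ with $|U(P,Q)|\ge c_\varepsilon\|U\|_\square$. Membership can be decided in time $O(\log n)$.

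In both cases the total time is $O((1+m_0+T)n^\varepsilon)$. Alternatively, one may replace $n^\varepsilon$ by $n^{o(1)}$ and $c_\varepsilon$ by $(\log n)^{-O(1)}$, with polylogarithmic query time.

**Proof** Run Algorithm LV on the matrix (2.1), with $L=\lceil4/\varepsilon\rceil$, or with $L=\lfloor\log\log n\rfloor$ for the alternative. Part (a) follows from Theorems 3.1 and 3.2 and Lemma 2.1.

For (b), we have $U=(\operatorname{Re}H+\operatorname{Im}H)/2$. So $\|U\|_\square\le\|H\|_\square$, and the table estimates each $U(P,Q)$ to within $\tau/2000$. Since
$$|H(P,Q)|\le\sqrt2\,\big(|U(P,Q)|+|U(Q,P)|\big),$$
some pair of classes has $|U(P,Q)|\ge\tau/3$. The pair with the largest estimate then has $|U(P,Q)|\ge\tau/4$. $\square$

For a fixed digraph, sampling reduces the time to the linear bound of [ELS93].

**Theorem 3.4** Given a digraph without loops or 2-cycles, one can compute in expected time $O(m+n)$ a sequence of expected gain $\Omega(\gamma^*/\log^3n)$.

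**Proof** With $L=0$ and no updates, $\delta$ is constant and $p\in O(\log n)$. Algorithm LV then makes $O(\log^2n)$ rounds of BALANCE, each using $O(\log^2n)$ multiplications by $B$. Using arrays, it runs in time $O(n+m_0\log^4n)$. We stop it if it exceeds this bound.

Put $\xi=\lceil\log_2n\rceil^{-4}$ and $\beta=\sum_v\sqrt{\deg v}$. Keep each entry of $U$ independently with probability $\xi$, and multiply it by $1/\xi$. This gives $\hat U$, and $\hat H$ by (2.1).

Let $\hat U^g$ be $\hat U$ with its entries multiplied by independent standard Gaussians. Gaussian symmetrization [V18] gives
$$\mathbb E\|\hat U-U\|_\square\le\sqrt{2\pi}\,\mathbb E\|\hat U^g\|_\square.$$
Let $b_u$ and $b'_v$ be the Euclidean lengths of the rows and columns of $\hat U$. For signs,
$$(x_uy_v-x'_uy'_v)^2\le(x_u-x'_u)^2+(y_v-y'_v)^2.$$
So, given $\hat U$, the increments of the Gaussian process $x^T\hat U^gy$ have variance at most those of $\sum g_ub_ux_u+\sum g'_vb'_vy_v$, where the $g_u,g'_v$ are independent standard Gaussians. By the Sudakov–Fernique inequality [V18], the expected maximum of the first process is at most that of the second. Hence
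$$\mathbb E\|\hat U-U\|_\square\le2\,\mathbb E\Big(\sum b_u+\sum b'_v\Big)\le4\beta/\sqrt\xi.$$

Run Algorithm LV on $\hat H$, which takes expected time $O(m+n)$. Compute the exact table of $H$ for the resulting partition, using the trivial partition if the run fails. By Theorem 3.1, this summary has expected value at least
$$c\|H\|_\square-O(\beta\log^2n)$$
for a constant $c>0$.

The vectors $x,y$ in the second half of the proof of Lemma 2.1(a) give a second partition, into four classes. Its exact table has expected value at least $\beta/32$. The better of the two summaries therefore has expected value $\Omega(\|H\|_\square/\log^2n)$. Now apply Lemma 2.1. $\square$

## 4 REMARKS

Algorithm LV keeps, under both insertions and deletions, the order of gain that the best known polynomial-time algorithm guarantees for a fixed digraph. Its constants are very large, and we have not analyzed finite-precision arithmetic. It is not proposed as a practical replacement for the heuristic of [ELS93]. Its guarantee also concerns $m/2-r^*$: it gives no useful bound on $r(s)/r^*$ when $G$ is nearly acyclic.

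Three questions remain.

First, can the update time be made polylogarithmic with a polylogarithmic ratio? Our loss is exponential in $L$, because the leader must dominate all the larger levels that might cancel it.

Second, can the updates be allowed to depend on the output? Theorem 3.1 permits this, but the shadow run in Theorem 3.2 does not.

Third, can the ratio $O(\log n)$ be attained for a fixed digraph in strictly linear time?
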